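# Anytime-valid simulation-based hypothesis testing with bounded regret

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. data from a distribution $Q$, we consider the sequential test $H_0: Q=P_0$ vs. $H_1: Q=P_1$, where both models are available only through simulators. We ask how many simulations, $m(t)$ by time $t$, are needed to stay within a constant factor of the likelihood ratio forever, while remaining valid for every simulator. For all regular budgets, and without moment assumptions, this is possible if and only if the average of $dP_1/dP_0$ over $m(t)$ null simulations has error $O(1/t)$ almost surely. In particular, order $t^2\log\log t$ is always necessary, and it is sufficient exactly when $\chi^2(P_1\|P_0)<\infty$. Test supermartingales, which include the existing constructions, cannot attain this order, and we find their threshold too. Our optimal e-process audits a plug-in likelihood ratio with independent batches of simulations and penalizes their disagreement.

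## 1 Introduction

In collider physics and other simulation-driven sciences, one can sample from the competing models but cannot evaluate their densities. The ideal sequential test statistic,
$$\Lambda_t:=\prod_{s=1}^t r(X_s),\qquad r:=\frac{dP_1}{dP_0},$$
is then unavailable. A classifier supplies a score $h$ roughly proportional to $r$, but the validity of the test should not depend on its accuracy.

Forré and Brenner [1] solve this problem by drawing $K$ fresh null simulations for each observation and multiplying the e-variables
$$E_t:=\frac{(K+1)\,h(X_t)}{h(X_t)+\sum_{i=1}^K h(Z_{t,i})}.\tag{1}$$
These are valid for every score and every simulator. The same bet is studied in [2, 3, 4]. With a perfect score it loses at most $\log(1+\chi^2/(K+1))$ of e-power per observation, where $\chi^2:=\chi^2(P_1\|P_0)$, see [1, 2, 3]. For fixed $K$, the loss accumulates linearly in $t$.

If $K$ grows and $\chi^2<\infty$, summing this bound gives a finite total loss with $t^2(\log t)^{1+\delta}$ simulations, for any $\delta>0$. This leaves open how many simulations are *necessary*, and whether a different test needs fewer.

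Trade-offs between simulations and observations have been studied at fixed sample sizes, see [5, 6]. A quadratic cost is also familiar from Monte Carlo likelihood estimation, see [7]. Iterated logarithms in sequential lower bounds go back to Farrell [8], and Corenflos [9] recently proved an iterated-logarithm regret for e-processes in a Gaussian model. Our lower bounds share with [8, 9] the idea of changing measure along a geometric grid of times. That e-processes can outperform test supermartingales is known from [10].

In this paper we determine the simulation cost of a finite total loss for: 1.) test supermartingales, among which (1) turns out to be optimal, and 2.) arbitrary e-processes, for which a different construction is needed.

## 2 Anytime-valid hypothesis testing with a simulation budget

Throughout, $P_1\ll P_0$ are distinct probability distributions on a measurable space $\Omega$.

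**Notations 2.1.** At time $t\ge1$, a procedure receives $X_t\sim Q$ and a deterministic number $K_t\geq1$ of new draws from each simulator. All draws are independent. The $\sigma$-algebra $\mathcal F_t$ contains everything received so far and any independent randomization, so past simulations may be reused.

The null simulations are called $Z_1,Z_2,\dots$, and we put
$$S_N:=\sum_{i=1}^N\big(r(Z_i)-1\big).$$
We write $\mathbb P_0$ and $\mathbb P_1$ for the joint laws when the simulators have laws $P_0,P_1$ and $Q=P_0$ or $Q=P_1$, respectively.

A *regular budget* is a non-decreasing map $m:\mathbb N_1\to\mathbb N_1$ with
$$4m(t)\le m(2t)\le D\,m(t)$$
for some $D$ and all $t$. A procedure *has budget $O(m)$* if $K_1+\dots+K_t=O(m(t))$. We will see that $t^2$ is already insufficient, so slower growth need not be considered. For $k\geq0$ we abbreviate
$$m_k:=m(2^k),\qquad b_k:=2^{-k}m_k,\qquad T_k:=\mathbb N_1\cap(2^{k-1},2^k],$$
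and put $k(t):=k$ for $t\in T_k$. Note that $b_{k+1}\ge2b_k$ and $b_k\ge2^k$.

The following definition captures the guarantee provided by (1).

**Definition 2.2 (Black-box validity).** A *null law* is any joint law under which the data have the same distribution as the null simulations. The two simulator distributions are arbitrary. A non-negative adapted process $W$ with $W_0=1$ is called a *black-box*

- *e-sequence* if $\mathbb E[W_t]\le1$ for all $t$,
- *e-process* if $\mathbb E[W_\tau]\le1$ for all bounded stopping times $\tau$,
- *test supermartingale* if $\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}$ for all $t$,

in each case under every null law.

Each property implies the one above it. For an e-process, rejecting as soon as $W_t\ge1/\alpha$ has type-I error at most $\alpha$.

**Definition 2.3 (Regret).** The *regret* of $W$ is $R_t:=\log(\Lambda_t/W_t)$. It is *bounded* on the event $\{\sup_tR_t<\infty\}$.

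**Remark 2.4 (Rejection time).** A change of measure gives $\mathbb E_{\mathbb P_1}[W_t/\Lambda_t]\le1$ for every e-sequence, so $\Lambda$ is the natural benchmark. If $W_t\ge\epsilon\Lambda_t$ for all $t$, then, simultaneously for all $\alpha$, the level-$\alpha$ test based on $W$ rejects no later than the likelihood ratio test at level $\epsilon\alpha$.

## 3 Construction of e-processes with bounded regret

We first determine what multiplying conditional e-variables can achieve. Put
$$\Phi(K):=\mathbb E_{P_0}\Big[\min\Big(\frac{(r-1)^2}{K},\,|r-1|\Big)\Big].$$

**Theorem 3.1 (The cost for test supermartingales, see Proof B.1).** *If $\sum_t\Phi(K_t)<\infty$, then the product of the e-variables (1), with $h\propto r$ and $K=K_t$, has bounded regret $\mathbb P_1$-a.s. If $\sum_t\Phi(K_t)=\infty$, then every black-box test supermartingale has unbounded regret $\mathbb P_1$-a.s.*

To do better, we stop normalizing each factor separately. Suppose that we bet with a score $g_k$ on the block $T_k$, and put $G_t:=\prod_{s\le t}g_{k(s)}(X_s)$. If the data and the null simulations have law $P$, then $x\le e^{x-1}$ shows that $G_t/\Gamma_t$ is a supermartingale, where
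$$\Gamma_t:=\exp\Big(\sum_{s\le t}\big(\mathbb E_P[g_{k(s)}]-1\big)\Big).\tag{2}$$
The number $\Gamma_t$ is unknown. However, for any integrable $\xi\le1$ we have
$$\mathbb E_P\Big[\prod_{i=1}^N\big(1-\xi(Z_i)\big)\Big]\le\exp\big(-N\,\mathbb E_P[\xi]\big).\tag{3}$$
Such a product thus estimates $1/\Gamma_t$ without upward bias. We call it an *audit*. Related product estimators of exponentials are classical, see [11].

The difficulty is to control infinitely many audits at once, without knowing their distributions. We do this by replication. The use of extremes of independent replicates is reminiscent of the confidence sets of [12].

**Lemma 3.2 (A maximal inequality for replicates, see Proof B.2).** *Let $n\ge2$, and let $Y_{k,j}>0$, for $k\geq0$ and $j\in[n]$, be independent. Assume that, for each $k$, the variables $Y_{k,1},\dots,Y_{k,n}$ have a common law with mean at most one. Put*
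$$Y_k:=\min_jY_{k,j},\qquad \rho_k:=\max_{l\le k}\max_j\frac{Y_{l,j}}{Y_l}.$$
*Then*
$$\mathbb E\Big[\sup_k\,Y_k\,\rho_k^{-n}\Big]\le\frac{n+1}{n-1}.$$

Unknown common factors cancel in $\rho_k$, so this penalty can be computed from the audits.

**Notations 3.3 (The audited process).** Fix a regular budget $m$ and integers $n\ge2$, $L\ge1$. Let $\hat r_k:\Omega\to[0,\infty)$, $k\geq0$, be scores. They may be fixed, or trained on $O(m_k)$ separate simulations. Put
$$N_k:=m_{k+L},\qquad B_k:=\frac{N_k}{2^{k+1}},\qquad g_k:=\min(\hat r_k,B_k),\qquad \xi_k:=\frac1{N_k}\sum_{s\le2^k}\big(g_{k(s)}-1\big).$$
Then $|\xi_k|\le\frac12$. At the start of block $T_k$, draw $n$ fresh batches of $N_k$ null simulations and compute
$$V_{k,j}:=\prod_{i=1}^{N_k}\big(1-\xi_k(Z_{k,j,i})\big),\qquad V_k:=\min_jV_{k,j},\qquad\rho_k:=\max_{l\le k}\max_j\frac{V_{l,j}}{V_l}.$$
For $t\in T_k$, with $\lambda_t:=2^{1-k}t-1\in(0,1]$ and $V_{-1}:=1$, the *audited process* is
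$$W_t:=\frac{n-1}{n+1}\cdot G_t\cdot V_{k-1}^{1-\lambda_t}\,V_k^{\lambda_t}\cdot\rho_k^{-n}.\tag{4}$$
We call the scores *accurate* if they are positive $P_1$-a.s. and
$$\sum_k2^kH_k^2<\infty\quad\text{a.s.},\qquad H_k^2:=\mathbb E_{P_0}\big[(\sqrt{\hat r_k}-\sqrt r)^2\big].$$

**Proposition 3.4 (Validity, see Proof B.3).** *For all scores, accurate or not, the audited process is a black-box e-process with budget $O(m)$.*

Our main result says that this process succeeds whenever any procedure does, even one designed with full knowledge of $P_0$ and $P_1$.

**Theorem 3.5 (The cost of bounded regret, see Proof B.4).** *For every regular budget $m$, the following are equivalent:*

1. *Some black-box e-sequence with budget $O(m)$ has bounded regret with positive $\mathbb P_1$-probability.*
2. *For $Z_i\overset{\text{i.i.d.}}{\sim}P_0$, we have*
$$\frac1{m(t)}\sum_{i=1}^{m(t)}r(Z_i)=1+O\Big(\frac1t\Big)\qquad\text{a.s.}$$
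3. *Every audited process with accurate scores has bounded regret $\mathbb P_1$-a.s.*

*In this case, for every $\epsilon>0$ there are $n$, $L$ and $\delta>0$ such that, conditionally on accurate scores with $\sum_k2^kH_k^2\le\delta$,*
$$\mathbb P_1\big(\forall t:\ W_t\ge(1-\epsilon)\Lambda_t\big)\ge1-\epsilon.$$

We call $m$ *sufficient* if these conditions hold.

**Corollary 3.6 (Explicit thresholds, see Proof B.5).**

*a.) Every sufficient budget satisfies $\liminf_t m(t)/(t^2\log\log t)>0$.*

*b.) A budget $m(t)\asymp t^2\log\log t$ is sufficient if and only if $\chi^2<\infty$.*

*c.) If $\chi^2<\infty$, then a black-box test supermartingale with budget $O(m)$ and a.s. bounded regret exists if and only if $\sum_tt/m(t)<\infty$. In particular, $t^2\log t$ is not enough for test supermartingales.*

*d.) If $P_0(r>x)\asymp x^{-\gamma}$ with $1<\gamma<2$, then $m$ is sufficient if and only if $\sum_t(t/m(t))^{\gamma-1}<\infty$. The product of (1) attains this threshold.*

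So the construction (1) has optimal cost for these heavy tails, but never when $\chi^2<\infty$.

**Remark 3.7 (Learned scores).** Since $N_k\ge4^k$, a learner with positive output is accurate if its expected error $H^2$ after $N$ simulations is $O(N^{-1/2-\delta})$ for some $\delta>0$, and it is trained on $N_k$ of them. A parametric rate is not required.

**Remark 3.8 (Removing an unknown constant).** The training objective of [1] identifies only $h=c\,r$, with $c>0$ unknown. Given such an $h$, let $\hat c_k$ be its average over $N_k$ further null simulations, and put
$$\hat r_k:=\frac{h}{\hat c_k+2^{-k-L}}=:s_k\,r.\tag{5}$$
Then $H_k^2=(\sqrt{s_k}-1)^2$. For a sufficient budget, (7) below and the Borel–Cantelli lemma give $s_k=1+O(2^{-k})$ a.s. Hence these scores are accurate.

**Remark 3.9 (Adaptive simulation).** Choosing the number of simulations adaptively does not lower the threshold. Suppose that, with positive probability, a procedure has bounded regret and uses at most $Cm(t)$ simulations by every time $t$. Setting its wealth to zero once this allowance is exceeded gives an e-sequence as in condition 1.

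## 4 An alternative optimality criterion

We now replace pathwise regret by the loss of e-power,
$$\mathbb E_{\mathbb P_1}[R_t]=t\,\mathrm{KL}(P_1\|P_0)-\mathbb E_{\mathbb P_1}[\log W_t].$$
Fix a non-constant score $h:\Omega\to(0,\infty)$. Let $\mathcal C_h$ be the class of pairs $(P_0,P_1)$ with $r\propto h$ and $\chi^2<\infty$. So the score is perfect, but its normalization is unknown.

**Theorem 4.1 (The cost of a bounded loss of e-power, see Proof B.6).** *For a regular budget $m$, there is a black-box e-process with budget $O(m)$ and*
$$\sup_t\mathbb E_{\mathbb P_1}[R_t]<\infty\quad\text{for every pair in }\mathcal C_h$$
*if and only if $\liminf_tm(t)/(t^2\log\log t)>0$. For black-box e-sequences, $m(t)=t^2$ is enough.*

Under this criterion, the factor $\log\log t$ is therefore due to optional stopping.

## 5 Discussion

Replacing the likelihood ratio by simulations, at a bounded total loss, is exactly as expensive as estimating its mean to accuracy $O(1/t)$. The assumption $\chi^2<\infty$, used in [1] to bound the penalty for finite $K$, characterizes the problems in which the smallest possible cost, $t^2\log\log t$, is attained.

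Our results concern orders of growth, and we have not optimized constants. The regret guarantee requires accurate scores, while validity does not. Future work could determine the best regret at budget $c\,t^2\log\log t$, and treat composite hypotheses or dependent data.

## References

[1] P. Forré, L. Brenner. Anytime-valid simulation-based hypothesis testing. arXiv:2610.08210, 2026.

[2] A. Dombowsky, B. E. Engelhardt, A. Ramdas. Besag-Clifford e-values for unnormalized testing. arXiv:2603.15845, 2026.

[3] S. Cortinovis, L. Battaglia, F. Caron. SLICE: Sequential likelihood-free inference via conformal e-values. arXiv:2610.13855, 2026.

[4] E. Bortolato. Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583, 2026.

[5] M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory*, 1989.

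[6] P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory*, 2024.

[7] J. Bérard, P. Del Moral, A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.*, 2014.

[8] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[9] A. Corenflos. An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874, 2026.

[10] A. Ramdas, J. Ruf, M. Larsson, W. M. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.

[11] P. E. Jacob, A. H. Thiery. On nonnegative unbiased estimators. *Ann. Statist.*, 2015.

[12] A. K. Kuchibhotla, S. Balakrishnan, L. Wasserman. The HulC: Confidence regions from convex hulls. *J. R. Stat. Soc. B*, 2024.

[13] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.*, 1948.

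[14] S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.*, 1993.

[15] P. Hartman, A. Wintner. On the law of the iterated logarithm. *Amer. J. Math.*, 1941.

[16] R. J. Turner, A. Ly, P. D. Grünwald. Generic e-variables for exact sequential k-sample tests that allow for optional stopping. *J. Statist. Plann. Inference*, 2024.

# Appendix

## A Theorems

**Theorem A.1 (Kakutani's criterion, see [13]).** *Let $\zeta_s>0$ be independent, with $\mathbb E[\zeta_s^2]\le1$ and $\sigma:=\sum_s(1-\mathbb E[\zeta_s])<\infty$. Then $\prod_{s\le t}\zeta_s$ converges a.s. to a positive limit. Moreover, $\sup_t|\prod_{s\le t}\zeta_s-1|\to0$ in probability as $\sigma\to0$.*

This form follows from Doob's $L^2$-inequality and the zero-one law, since the martingale $\prod_{s\le t}\zeta_s/\mathbb E[\zeta_s]$ has variance at most $\prod_s\mathbb E[\zeta_s]^{-2}-1$.

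**Theorem A.2 (Montgomery-Smith's inequality, see [14]).** *There is a universal constant $c$ such that partial sums of i.i.d. variables satisfy*
$$\mathbb P\big(\max_{i\le N}|S_i|>x\big)\le c\,\mathbb P\big(|S_N|>x/c\big).$$

**Theorem A.3 (Law of the iterated logarithm, see [15]).** *Partial sums of centered i.i.d. variables with finite variance satisfy $S_N=O(\sqrt{N\log\log N})$ a.s.*

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following consequence of data processing, for an event $E$:
$$\mathbb P(E)\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+1}{\mathbb Q(E)}\Big).\tag{6}$$

## B Proofs

We abbreviate $u:=r-1$. Except in Proofs B.3 and B.6, the alternative simulator has law $P_1$ under every measure considered.

### Proof B.1 (Theorem 3.1)

1.) For the product of (1) we have $W_t/\Lambda_t=\prod_{s\le t}\bar r_s^{-1}$, where $\bar r_s$ is the average of $r$ over $X_s$ and its $K_s$ null simulations. A change of measure and symmetry give $\mathbb E_{\mathbb P_1}[\bar r_s^{-1}]\le1$ and
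$$1-\mathbb E_{\mathbb P_1}[\bar r_s^{-1/2}]=1-\mathbb E_{\mathbb P_0}[\bar r_s^{1/2}]=\tfrac12\mathbb E_{\mathbb P_0}\big[(\sqrt{\bar r_s}-1)^2\big].$$
Write $\bar r_s-1=x+y$, where $x$ and $y$ are the centered averages of $u\mathbb 1_{|u|\le K_s}$ and $u\mathbb 1_{|u|>K_s}$. Then
$$(\sqrt{\bar r_s}-1)^2\le\min\big((x+y)^2,|x+y|\big)\le4x^2+2|y|.$$
The right side has $\mathbb P_0$-mean at most $4\Phi(K_s)$. Theorem A.1 gives the first claim.

2.) For the converse, we use the pooled distribution known from [5, 16]. It has $P_0$-density $f_s:=1+u/(K_s+1)\geq\frac12$. Let $F_t$ be the product, over $s\le t$, of the values of $f_s$ at $X_s$ and at the $K_s$ null simulations of step $s$.

Apply the supermartingale inequality at step $s$ under the null law given by $f_sP_0$. This law has the same null sets on $\mathcal F_{s-1}$ as $\mathbb P_0$, so induction gives
$$\mathbb E_{\mathbb P_1}[F_tW_t/\Lambda_t]\le\mathbb E_{\mathbb P_0}[F_tW_t]\le1.$$
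By the AM–GM inequality and $(\sqrt{1+x}-1)^2\ge\frac16\min(x^2,|x|)$,
$$\mathbb E_{P_1}[f_s^{-1/2}]\;\mathbb E_{P_0}[f_s^{-1/2}]^{K_s}\le\mathbb E_{P_0}[f_s^{1/2}]^{K_s+1}\le e^{-\Phi(K_s)/24}.$$
If the series diverges, then $\mathbb E_{\mathbb P_1}[F_t^{-1/2}]\to0$. Hence $F_t\to\infty$ and $W_t/\Lambda_t\to0$ in probability. Along a subsequence, the latter holds a.s. ∎

### Proof B.2 (Lemma 3.2)

Fix $a\ge1$ and put
$$\kappa:=\inf\{k:\rho_k>a\},\qquad p_k:=\mathbb P(Y_{k,1}<1),\qquad q_k:=\mathbb P(Y_{k,1}>a).$$
We have $Y_k\le a+F_k$, where
$$F_k:=(Y_{k,1}-1)_+\prod_{j\ge2}\mathbb 1_{Y_{k,j}>a}.$$
Since $\mathbb E[(Y_{k,1}-1)_+]\le\mathbb E[(1-Y_{k,1})_+]\le p_k$, we get $\mathbb E[F_k]\le p_kq_k^{n-1}$.

If one replicate is below $1$ and all others exceed $a$, then $\rho_k>a$. There are $n$ disjoint events of this kind. They, and $F_k$, are independent of $\{\kappa\ge k\}$. Thus
$$\mathbb P(\kappa=k)\ge n\,p_kq_k^{n-1}\,\mathbb P(\kappa\ge k)\ge n\,\mathbb E[F_k\mathbb 1_{\kappa\ge k}].$$
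Summing over $k$ gives
$$\mathbb E\Big[\sup_kY_k\mathbb 1_{\rho_k\le a}\Big]\le a+\frac1n\le\frac{n+1}{n}\,a.$$
Finally, $\rho_k^{-n}=\int_1^\infty na^{-n-1}\mathbb 1_{\rho_k\le a}\,da$, and $(n+1)\int_1^\infty a^{-n}da=\frac{n+1}{n-1}$. ∎

### Proof B.3 (Proposition 3.4)

Fix a null law and condition on the scores. With $\Gamma$ from (2), put
$$M_t:=G_t/\Gamma_t,\qquad Y_{k,j}:=\Gamma_{2^k}V_{k,j}.$$
By (3), Lemma 3.2 applies to the $Y_{k,j}$, and its $\rho_k$ agrees with that of Notations 3.3. Since $\log\Gamma_t$ is affine on each block, we have, with $Y_{-1}:=1$,
$$W_t=\frac{n-1}{n+1}M_t\,Y_{k-1}^{1-\lambda_t}Y_k^{\lambda_t}\rho_k^{-n}\le U M_t,\qquad U:=\frac{n-1}{n+1}\sup_{l\geq0}Y_l\rho_l^{-n}.$$
Conditionally on all simulations and randomization, $U$ is constant and $M$ is a supermartingale starting at one. For every bounded stopping time $\tau\ge1$, we get $\mathbb E[W_\tau]\le\mathbb E[U]\le1$. The event $\{\tau=0\}$ depends only on the independent randomization, and on it $W_\tau=1$.

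By time $t$, the audits use at most $2nD^{L+1}m(t)$ simulations. ∎

### Proof B.4 (Theorem 3.5)

**1.) Reformulation.** We claim that condition 2 is equivalent to the existence of $A>0$ with
$$\sum_k\pi_k<\infty,\qquad\pi_k:=\mathbb P\Big(\max_{N\le m_k}|S_N|>Ab_k\Big).\tag{7}$$
Indeed, (7) implies condition 2 by Borel–Cantelli and regularity. Conversely, under condition 2, the independent variables $|S_{m_{k+1}}-S_{m_k}|/b_k$ have a finite limit superior, which is a.s. constant. By the second Borel–Cantelli lemma, their probabilities of exceeding a larger constant are summable. As $m_{k+1}-m_k\ge m_k$, Theorem A.2 gives (7).

Next, (7) implies
$$\sum_k2^kP_1(r>b_k)<\infty.\tag{8}$$
To see this, note that $\max_{i\le m_k}|u(Z_i)|\le2\max_{N\le m_k}|S_N|$. Therefore $\sum_km_kP_0(r>(2A+1)b_k)<\infty$. By regularity, a shift of the index removes the factor $2A+1$. Then
$$\sum_k2^kP_1(r>b_k)\le\sum_l2^{l+1}P_1(b_l<r\le b_{l+1})\le\sum_lm_{l+1}P_0(r>b_l)<\infty.$$

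**2.) Condition 1 implies (7).** Since (7) for an integer multiple of $m$ implies (7) for $m$, we may assume that $\mathcal F_t$ contains exactly $m(t)$ null simulations. Choose $\epsilon\in(0,1)$ such that
$$\kappa:=\inf\{t\geq1:W_t<\epsilon\Lambda_t\}\qquad\text{satisfies}\qquad p:=\mathbb P_1(\kappa=\infty)>0.$$

a.) We first prove (8) directly. Choose $J$ with $4e/(\epsilon2^J)\le p/2$. For $k\ge1$, put
$$q_k:=P_1(r>b_{k+J}),\qquad C_k:=\#\{t\in T_k:r(X_t)>b_{k+J}\}.$$
If $q_k>0$, consider the null law given by
$$(1-\nu)P_0+\nu P_1(\,\cdot\mid r>b_{k+J}),\qquad\nu:=(m_k+2^k)^{-1}.$$
Expand its density with respect to $\mathbb P_0$ on $\mathcal F_{2^k}$. Keep only the terms that use the second component exactly once, at a data point of $T_k$. This gives the lower bound
$$(1-\nu)^{1/\nu-1}\,\frac{\nu\, b_{k+J}\,C_k}{q_k}\ge\frac{2^JC_k}{e\,2^{k+1}q_k}.$$
Validity of $W_{2^k}$ under this null law now yields
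$$\mathbb E_{\mathbb P_1}[C_k\mathbb 1_{\kappa=\infty}]\le\frac1\epsilon\mathbb E_{\mathbb P_0}[C_kW_{2^k}]\le\frac{e\,2^{k+1}q_k}{\epsilon2^J}\le\frac p2\,\mathbb E_{\mathbb P_1}[C_k].$$
The variable $\sum_{k\le l}C_k$ is a sum of independent indicators. If its mean diverged as $l\to\infty$, its ratio to its mean would tend to one in $L^2$. Summing the last display would then give $p\le p/2$. Hence $\sum_k2^kq_k<\infty$, which is (8).

b.) We now tilt the null simulator. Put $a:=4/(\epsilon p)$ and
$$v_k:=r\mathbb 1_{r\le b_k}-\mathbb E_{P_0}[r\mathbb 1_{r\le b_k}]\ge-1,\qquad\sigma_k^2:=\mathbb E_{P_0}[v_k^2]\longrightarrow\chi^2\in(0,\infty].$$
From now on $k$ is large, so that $P_1(r>b_k)\le2^{-k}$. Since $P_1\ne P_0$, there is a $P_0$-density $f_k\propto e^{\beta_kv_k}$ with $\beta_k>0$ and $\mathbb E_{P_0}[f_kv_k]=a2^{-k}$. It is bounded, and $f_k\le1$ on $\{r>b_k\}$. Put
$$I_k:=m_k\mathrm{KL}(f_kP_0\|P_0),\qquad\mu:=\mathbb E_{P_0}[f_kr]\ge1+(a-1)2^{-k}.$$
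Let $\mathbb Q_k$ be the law with data from $f_kP_1/\mu$ and null simulations from $f_kP_0$. Validity under the null law given by $f_kP_0$ shows that $1\ge\epsilon\mu^{2^k}\mathbb Q_k(\kappa>2^k)$. Since $\mu^{2^k}\ge a$, we obtain
$$\mathbb Q_k(\kappa>2^k)\le p/4.\tag{9}$$
With $\varphi(x):=x\log x-x+1\geq0$, we also have
$$\mathrm{KL}(f_kP_1/\mu\,\|\,P_1)=\frac{\mathbb E_{P_0}[r\varphi(f_k)]-\varphi(\mu)}{\mu}\le\frac{b_kI_k}{m_k}+P_1(r>b_k)\le2^{-k}(I_k+1).$$
Using $m_j\le2^{j-k}m_k$, we conclude that, on $\mathcal F_{2^j}$ with $j\le k$,
$$\mathrm{KL}(\mathbb Q_k\|\mathbb P_1)\le2^{j-k}(2I_k+1).\tag{10}$$

c.) Let $\ell_k$ be the least integer with $2^{-\ell_k}(2I_k+1)\le p^2/2$. By (10) and Pinsker's inequality, $\mathbb Q_k(\kappa>2^{k-\ell_k})\ge p/2$. This is trivial if $\ell_k>k$. By (9), the event
$$E_k:=\{2^{k-\ell_k}<\kappa\le2^k\}$$
has $\mathbb Q_k$-probability at least $p/4$. So (6) gives $\mathbb P_1(E_k)\ge e^{-8(I_k+1)/p}$.

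These events may overlap, but pointwise
$$\sum_k2^{-\ell_k}\mathbb 1_{E_k}\le\sum_{k:\,2^k\ge\kappa}\kappa2^{-k}\le2.$$
Take $\mathbb P_1$-expectations and use $2^{-\ell_k}\ge p^2/(4(2I_k+1))\ge\frac{p^2}{4}e^{-2I_k}$. This gives
$$\sum_ke^{-CI_k}<\infty,\qquad C:=2+8/p.\tag{11}$$

d.) Put $\tilde S_k:=\sum_{i\le m_k}v_k(Z_i)$, with $Z_i\sim P_0$. The Cramér transform of $v_k$ is convex, vanishes at $0$, and equals $I_k/m_k$ at $a2^{-k}$. Chernoff's bound thus gives
$$\mathbb P(\tilde S_k\ge Cab_k)\le e^{-CI_k}.$$
For the lower tail, put $\theta_k:=a2^{-k}/\sigma_k^2$, which is at most one for large $k$. Under the density $1+\theta_kv_k$, the mean of $v_k$ is again $a2^{-k}$. Exponential tilting minimizes $\mathrm{KL}$ under this constraint, and $\mathrm{KL}$ is bounded by the $\chi^2$-divergence. Therefore
$$I_k\le m_k\theta_k^2\sigma_k^2=\frac{a^2m_k}{4^k\sigma_k^2}.\tag{12}$$
Since $-\theta_kv_k\le1$, we have $\mathbb E_{P_0}[e^{-\theta_kv_k}]\le e^{\theta_k^2\sigma_k^2}$, so
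$$\mathbb P\big(\tilde S_k\le-(C+1)ab_k\big)\le e^{-Cm_k\theta_k^2\sigma_k^2}\le e^{-CI_k}.$$
Outside an event of probability at most $m_kP_0(r>b_k)\le2^kP_1(r>b_k)$, we have
$$|S_{m_k}-\tilde S_k|=m_kP_1(r>b_k)\le b_k.$$
By (8) and (11), $\sum_k\mathbb P(|S_{m_k}|>(Ca+a+1)b_k)<\infty$. Theorem A.2 gives (7).

**3.) Condition (7) implies condition 3.** We work under $\mathbb P_1$, condition on the scores, and use $M_t$ and $Y_{k,j}$ from Proof B.3 with $P=P_0$. With $\Delta:=\sup_{k,j}|\log Y_{k,j}|$, we have
$$W_t\ge\frac{n-1}{n+1}\,e^{-(2n+1)\Delta}M_t.\tag{13}$$
Since $B_k=2^{L-1}b_{k+L}$, accuracy and (8) give
$$\eta:=\sum_k2^k\big(H_k^2+P_1(r>B_k)\big)<\infty.$$

a.) We compare $M$ with $\Lambda$. Put $\mu_k:=\mathbb E_{P_0}[g_k]$, $x_k:=(\mu_k-1)/2$ and
$$\epsilon_k^2:=\mathbb E_{P_0}[(\sqrt{g_k}-\sqrt r)^2]\le2H_k^2+2P_1(r>B_k).$$
Then $M_t/\Lambda_t=\prod_{s\le t}\zeta_s^2$, where $\zeta_s:=e^{-x_k}\sqrt{g_k(X_s)/r(X_s)}$ for $s\in T_k$. We have $\mathbb E[\zeta_s^2]\le\mu_ke^{1-\mu_k}\le1$. Since $|\sqrt{\mu_k}-1|\le\epsilon_k$,
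$$\mathbb E[\zeta_s]=e^{-x_k}\big(1+x_k-\epsilon_k^2/2\big)=1-O(\epsilon_k^2).$$
By Theorem A.1, $\inf_{t\geq0}M_t/\Lambda_t$ is a.s. positive. It tends to one in probability as $\eta\to0$.

b.) To bound $\Delta$, split $\xi_k=w_k+d_k$, where
$$w_k:=\frac{(r\wedge B_k)-1}{2B_k},\qquad d_k:=\frac1{N_k}\sum_{s\le2^k}\big(g_{k(s)}-r\wedge B_k\big).$$
Fix $j$ and write $Z_i$ for $Z_{k,j,i}$. Since $|\log(1-x)+x|\le x^2$ for $|x|\le\frac12$,
$$|\log Y_{k,j}|\le\Theta_k+\Big|\sum_{i\le N_k}\big(d_k(Z_i)-\mathbb E d_k\big)\Big|+2\sum_{i\le N_k}d_k(Z_i)^2,\tag{14}$$
where
$$\Theta_k:=\max_{N\le N_k}\Big(\Big|\sum_{i\le N}\big(w_k(Z_i)-\mathbb Ew_k\big)\Big|+2\sum_{i\le N}w_k(Z_i)^2\Big).$$
For $l\le k$ we have
$$(g_l-r\wedge B_k)^2\le8B_l(\sqrt{\hat r_l}-\sqrt r)^2+2(r\wedge B_k)^2\mathbb 1_{r>B_l}.$$
Moreover, $B_{k+1}\ge2B_k$ gives $\sum_{k\ge l}B_l/B_k\le2$ and $\sum_k(r\wedge B_k)^2/B_k\le4r$. By Cauchy–Schwarz,
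$$\sum_kN_k\mathbb E_{P_0}[d_k^2]\le\sum_k\frac1{2B_k}\sum_{l\le k}2^l\,\mathbb E_{P_0}[(g_l-r\wedge B_k)^2]\le8\eta.$$
So the suprema over $k$ of the last two terms of (14) have means at most $\sqrt{8\eta}$ and $16\eta$.

c.) It remains to bound $\Theta_k$. Let $\varepsilon_i$ be independent random signs, and put $x:=Ab_{k+L}$. Conditioning on the signs gives
$$\mathbb P\Big(\Big|\sum_{i\le N_k}\varepsilon_iu(Z_i)\Big|>2x\Big)\le2\pi_{k+L}.$$
Conditionally on any $(Z_i)$ with $\sum_iu(Z_i)^2>16x^2$, the same event has probability at least $3/16$, by the Paley–Zygmund inequality. Hence, with probability at least $1-12\pi_{k+L}$,
$$\max_{N\le N_k}\Big|\sum_{i\le N}u(Z_i)\Big|\le x,\qquad\sum_{i\le N_k}u(Z_i)^2\le16x^2.$$
Now $2B_kw_k=u-(r-B_k)_+$ and $2B_k|w_k|\le|u|$. On this event we therefore have
$$\Theta_k\le A2^{-L}+32A^24^{-L}+e_k,\tag{15}$$
where
$$e_k:=\frac1{2B_k}\sum_{i\le N_k}\Big((r(Z_i)-B_k)_++\mathbb E_{P_0}[(r-B_k)_+]\Big),\qquad\sum_k\mathbb E[e_k]\le2\eta.$$

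d.) By b.), c.) and Borel–Cantelli, $\Delta<\infty$ a.s. Together with a.) and (13), this proves condition 3.

For the final claim, first fix $n$ with $\frac{n-1}{n+1}>1-\epsilon/2$. As $L\to\infty$ and $\delta\to0$, both $\eta$ and $\sum_k\pi_{k+L}$ tend to zero. So $\Delta\to0$ in probability, uniformly over the admitted scores. The claim follows from a.) and (13).

**4.)** Condition 3 implies condition 1 by Proposition 3.4, with $\hat r_k:=r$. ∎

### Proof B.5 (Corollary 3.6)

a.) By (11) and (12), a sufficient budget satisfies
$$\sum_k\exp\Big(-\frac{C'm_k}{4^k\sigma_k^2}\Big)<\infty\tag{16}$$
for some $C'$, where $\sigma_k^2\to\chi^2>0$. Hence $\sum_ke^{-C''m_k/4^k}<\infty$ for some $C''$. These terms are non-increasing, and thus $O(1/k)$. So $m_k\gtrsim4^k\log k$.

b.) Let $m(t)\asymp t^2\log\log t$. If $\chi^2<\infty$, then Theorem A.3 gives condition 2. If $\chi^2=\infty$, then the terms in (16) are $k^{-o(1)}$, and the series diverges.

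c.) We have $\Phi(1)/K\le\Phi(K)\le\chi^2/K$. So the criterion of Theorem 3.1 reads $\sum_t1/K_t<\infty$. With budget $O(m)$, Cauchy–Schwarz gives
$$\sum_{t\in T_k}\frac1{K_t}\gtrsim\frac{4^k}{m_k}\asymp\sum_{t\in T_k}\frac{t}{m(t)}.$$
Conversely, the schedule $K_t:=\lceil m(t)/t\rceil$ has budget $O(m)$.

d.) Integrating the tail gives $P_1(r>x)\asymp\Phi(x)\asymp x^{1-\gamma}$. Necessity follows from (8). Sufficiency follows from Theorem 3.1 with the schedule of c.). ∎

### Proof B.6 (Theorem 4.1)

**1.) Necessity.** Choose $x_0,x_1$ with $h(x_0)<h(x_1)$. Parameterize the pairs in $\mathcal C_h$ supported on these two points by $\vartheta:=\log\mathbb E_{P_0}[h]$. Restrict $\vartheta$ to a compact interval $J\subset(\log h(x_0),\log h(x_1))$ of positive length. Write $\mathbb P^\vartheta$ for the corresponding $\mathbb P_1$, and $\Lambda_t^\vartheta:=e^{-t\vartheta}\prod_{s\le t}h(X_s)$.

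There are a constant $C$ and a set $J'\subset J$ of positive Lebesgue measure, bounded away from the endpoints, on which $\sup_t\mathbb E^\vartheta[R_t]\le C$. Since $\mathbb E^\vartheta[(R_t)_-]\le\mathbb E^\vartheta[e^{-R_t}]\le1$, Markov's inequality gives
$$\mathbb P^\vartheta(R_t\le2C+2)\ge\tfrac12\qquad\text{for all }t\text{ and }\vartheta\in J'.$$
Put $a:=2C+2+\log8$, and fix an integer $\ell$ with $a2^{-\ell}\le\log2$. For $\vartheta'\in J$, define
$$\kappa:=\inf\{t:W_t\ge8\Lambda_t^{\vartheta'}\},\qquad E_k:=\{2^{k-\ell}<\kappa\le2^k\}.$$
Suppose that $k\ge\ell$ and $\vartheta:=\vartheta'-a2^{-k}\in J'$. Then $\mathbb P^\vartheta(\kappa\le2^k)\ge\frac12$. On $\{\kappa\le2^{k-\ell}\}$ we have $W_\kappa\ge4\Lambda_\kappa^\vartheta$. By the e-process property and a change of measure, this event has probability at most $\frac14$. Thus $\mathbb P^\vartheta(E_k)\ge\frac14$.

On $\mathcal F_{2^k}$ we have $\mathrm{KL}(\mathbb P^\vartheta\|\mathbb P^{\vartheta'})=O(m_k4^{-k})$, uniformly on $J$. So (6) gives $\mathbb P^{\vartheta'}(E_k)\ge e^{-C'm_k/4^k}$ for some $C'$. At most $\ell$ of the events $E_k$ occur together, hence
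$$\sum_{k\geq\ell}\mathbb 1_{J'}(\vartheta'-a2^{-k})\,e^{-C'm_k/4^k}\le\ell.$$
Integrating over $\vartheta'\in J$ gives $\sum_ke^{-C'm_k/4^k}<\infty$. We conclude as in Proof B.5 a.).

**2.) Sufficiency.** Use the audited process with the scores (5). It depends only on $h$ and the budget. Fix a pair in $\mathcal C_h$. Then (7) holds by Theorem A.3.

a.) Put $\omega(s):=s-1-\log s$ and $y_k:=1/s_k\ge2^{-k-L}/c$. We have $\mathbb E[(y_k-1)^2]=O(4^{-k})$. By Chernoff's bound, $\mathbb P(y_k<\frac12)$ is exponentially small in $N_k\geq4^k$. Since
$$H_k^2\le\omega(s_k)\le(y_k-1)^2/y_k,$$
we get $\mathbb E[\omega(s_k)]=O(4^{-k})$ and $\mathbb E[\eta]<\infty$.

b.) Given the scores, each step in $T_k$ contributes to $\mathbb E[\log(\Lambda_t/M_t)]$ the amount
$$\mathbb E_{P_0}\Big[r\log\frac r{g_k}-r+g_k\Big]\le2\omega(s_k)+\mathbb E_{P_1}\big[\log_+(2^{-k}r)\big].$$
Here we used $B_k\ge2^{k+1}$ and $\log_+(s/2)\le\omega(s)$. Since $\sum_k2^k\log_+(2^{-k}r)\le4r$ and $\mathbb E_{P_1}[r]=1+\chi^2$, the expected total is finite.

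c.) By (15), the probabilities $\pi_k':=\mathbb P(\Theta_k>x)$ are summable for $x:=A+32A^2+1$. The variable $\Theta_k$ is the maximal $\ell^1$-norm of a random walk in $\mathbb R^2$ whose steps have norm at most one. The strong Markov property gives
$$\mathbb P\big(\Theta_k>i(x+1)\big)\le(\pi_k')^i\qquad\text{for all }i\ge1.$$
Each $\Theta_k$ is bounded, and $\pi'_k\le\frac12$ for all but finitely many $k$. Hence $\mathbb E[\sup_k\Theta_k]<\infty$. With (14) and $\mathbb E[\eta]<\infty$, we get $\mathbb E[\Delta]<\infty$. Now (13) and b.) give $\sup_t\mathbb E_{\mathbb P_1}[R_t]<\infty$.

**3.) E-sequences.** Let $\bar h_t$ be the average of $h$ over the $t$ observations and $t^2$ null simulations, and put $W_t:=\prod_{s\le t}\big(h(X_s)/\bar h_t\big)$. By Maclaurin's inequality, the average of $W_t$ over all permutations of these $t+t^2$ points is at most one. So $W$ is a black-box e-sequence. By Jensen's inequality,
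$$\mathbb E_{\mathbb P_1}[R_t]\le t\log\Big(1+\frac{t\chi^2}{t+t^2}\Big)\le\chi^2.\qquad∎$$
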